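# A Sharp Threshold for the Expected Error of Circular Local Linear Regression with the von Mises Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integrated squared error of sine local linear regression, averaged over both the responses and the random design. The design density is positive and $C^1$, the regression function is $C^2$, and the conditional variance is positive and continuous. Let the concentration of the von Mises kernel satisfy $\kappa\to\infty$ and $\kappa/n\to c$. We find an explicit constant $c_*$ such that the usual asymptotic formula gives the expected error if $c<c_*$, while the expected error grows exponentially if $c>c_*$. The largest possible value of $c_*$ is about $1.380$, and the uniform design attains it. For $q\ge1$, the $q$th moment of the conditional error has the threshold $c_*/(2q-1)$. For $\kappa=O(n)$ we determine the exponential term together with its leading constant. The wrapped Cauchy kernel has no such threshold. The Gaussian kernel on $[0,1]$ has one, at a bandwidth of about $0.319\,n^{-1/2}$ for the uniform design.

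## 1 Introduction

Let $(\Theta_1,Y_1),\dots,(\Theta_n,Y_n)$ be i.i.d., where $\Theta_i$ is an angle with density $f$, and $Y_i$ is a real response with conditional mean $m$ and conditional variance $v$. Throughout, $f$ is positive and continuously differentiable, $v$ is positive and continuous, and $m$ is twice continuously differentiable on the circle. The sine local linear regression (S-LLR) $\hat m(\theta)$ of [2] is the intercept of the fit minimizing

$$\sum_{i=1}^n\{Y_i-\beta_0-\beta_1\sin(\Theta_i-\theta)\}^2K(\Theta_i-\theta).\tag{1}$$

Its conditional mean squared error and its conditional weighted mean integrated squared error (MISE) are

$$M(\theta)=\mathrm E[\{\hat m(\theta)-m(\theta)\}^2\mid\Theta_1,\dots,\Theta_n],\qquad \mathcal M=\int_{-\pi}^{\pi}M(\theta)f(\theta)\,d\theta.\tag{2}$$

For the von Mises (VM) kernel with concentration $\kappa$, Tsuruta and Sagae [6] approximate $\mathcal M$ by

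$$\mathrm{AMISE}=\frac{B}{4\kappa^2}+\frac{\kappa^{1/2}\int v}{2\pi^{1/2}n},\qquad B=\int (m'')^2f,\tag{3}$$

under the conditions $\kappa\to\infty$ and $\kappa=o(n^2)$. They report a slower rate for the wrapped Cauchy (WC) kernel.

Their experiment averages $\mathcal M$ over designs, and shows something that (3) does not predict. At $n=10$, the VM average is $7.575$ when the noise has standard deviation $1.5$, but $200.667$ when it has standard deviation $0.5$. The WC averages at $n=10$ all lie between $2$ and $5$. An average over designs estimates $\mathrm E\mathcal M$, which conditional expansions do not control. We therefore ask: **for which $\kappa$ does (3) describe $\mathrm E\mathcal M$, and what replaces it when it fails?**

The closest earlier work concerns the real line. [3] obtains unconditional expansions after adding a small term to the denominator of the estimator. [5] shows that the unconditional variance is infinite for compactly supported weights, finds Gaussian weights better behaved, and traces the difficulty to sparse and clustered design points. [4] shows that many infinitely supported kernels, including the Gaussian, attain the usual first-order optimal mean squared error without modification. For this reason [1] uses such a kernel to stabilize other estimators. To our knowledge, the exact point at which this protection ends, and the size of the risk beyond it, have not been determined on either the line or the circle.

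In section 2 we give two finite-sample lemmas for general kernels.

In section 3 we answer the question. Formula (3) fails for $\mathrm E\mathcal M$ at $\kappa\approx c_*n$, far below the order $n^2$. We find the threshold for every moment of order $q\ge1$, and the exact term that must be added to (3) when $\kappa=O(n)$. We also find the threshold for the Gaussian kernel on an interval.

In section 4 we show that, for large $n$, the moments for the WC kernel are bounded uniformly in its concentration.

In section 5 we compare the threshold with the experiment of [6]. The proofs are in the appendices.

## 2 Sine local linear regression (S-LLR)

Let $K$ be positive, even, and nonincreasing on $[0,\pi]$. A constant factor does not affect (1), so we take $K(0)=1$. For fixed $\theta$, put

$$t_i=\Theta_i-\theta\in(-\pi,\pi],\quad s_i=\sin t_i,\quad K_i=K(t_i),\quad S_j=\sum_iK_is_i^j,$$

and put $\bar s=S_1/S_0$ and $D=\sum_iK_i(s_i-\bar s)^2$. Then $\hat m(\theta)=\sum_iw_iY_i$, where

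$$w_i=\frac{K_i}{S_0}-\bar s\,b_i,\qquad b_i=\frac{K_i(s_i-\bar s)}{D}.\tag{4}$$

For $n\ge3$, almost surely $D>0$ at every $\theta$. We have $\sum b_i=0$, $\sum w_i=1$ and $\sum w_is_i=0$.

Below, $C$ and $\alpha$ denote positive constants that may change from line to line. They never depend on $n$, $\theta$ or the concentration. The letter $t$ denotes a generic variable with density $f(\theta+\cdot)$.

**Definition 1.** *For $0\le L\le\pi$ and $z\ge0$, put*

$$G_\theta(L)=\mathrm P(|t|>L),\qquad \beta(z)=\sup_{\xi\in\mathbb R}\mathrm P\{K(t)(\sin t-\xi)^2<e^{-z}\}.$$

The first lemma bounds the tail of the conditional error.

**Lemma 1.** *Let $n\ge3$. Label the points so that $|t_1|\le|t_2|\le\cdots$, and put*

$$Z=\max_{j\ge2}\frac{K_j}{K_2}(s_j-s_1)^2.$$

*Then $M(\theta)\le Cn^2/Z$. With $p(z)=Cn^2(1+z)e^{-z/2}$, for $z\ge0$ and $\varepsilon,r\in(0,\pi)$,*

$$\mathrm P(Z<e^{-z})\le p(z)\,\beta(z)^{n-3},\tag{5}$$

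$$\mathrm P(Z<e^{-z},\ |t_2|>\varepsilon)\le p(z)\,\beta(z-\log K(\varepsilon))^{n-3},\tag{6}$$

$$\mathrm P(Z<e^{-z},\ |t_3|\le r)\le n\,p(z)\,\beta(z)^{n-3}\{e^{-z}/K(r)\}^{1/4}.\tag{7}$$

The second lemma describes the estimator when two points carry almost all of the weight. It holds for any labelling.

**Lemma 2.** *Put*

$$\delta=s_2-s_1,\quad H=\frac{K_1K_2}{K_1+K_2},\quad F=\sum_{j\ge3}K_j,\quad W=\sum_{j\ge3}K_j(s_j-s_1)^2,$$

*and put $D_0=H\delta^2+W$ and $a=s_1H\delta/D_0$. If $F/H$ is smaller than a suitable absolute constant, then*

$$|w_1-a|+|w_2+a|+\sum_{j\ge3}|w_j|\le C\{1+(F/D_0)^{1/2}\}.\tag{8}$$

Both lemmas are proved in Appendix A.

## 3 Theoretical properties for the von Mises kernel

With our normalization, the VM kernel is

$$K(t)=e^{-\kappa\varphi(t)},\qquad \varphi(t)=1-\cos t=2\sin^2(t/2).$$

The following informal argument explains the results. Suppose that only two observations lie within distance $L$ of $\theta$, and that they are close to $\theta$ and at distance $\delta$ from each other. Up to powers of $n$, this has probability $\delta\,G_\theta(L)^n$ and produces a variance $\delta^{-2}$. The other observations limit the fitted slope only when $\delta^2$ falls below their weight $K(L)$. Such designs therefore contribute about $K(L)^{-1/2}G_\theta(L)^n$ to the expected error.

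**Definition 2.** *For $c\ge0$, put*

$$\psi_c(\theta,L)=c\sin^2(L/2)+\log G_\theta(L),\qquad \Psi(c)=\max_{\theta,\ 0\le L<\pi}\psi_c(\theta,L).$$

*The threshold of the design is*

$$c_*=\min_{\theta,\ 0<L<\pi}\frac{-\log G_\theta(L)}{\sin^2(L/2)}.\tag{9}$$

The ratio in (9) diverges at both ends of the range of $L$, uniformly in $\theta$. Hence the minimum is attained and is positive. We have $\Psi(c)=0$ for $c\le c_*$ and $\Psi(c)>0$ for $c>c_*$.

**Theorem 1.** *Let $q\ge1$, $\kappa\to\infty$ and $\kappa/n\to c\in[0,\infty]$.*

*(a) If $c<\infty$, then $\mathcal M/\mathrm{AMISE}\to1$ in probability.*

*(b) If $(2q-1)c<c_*$, then $\mathrm E|\mathcal M/\mathrm{AMISE}-1|^q\to0$.*

*(c) If $(2q-1)c>c_*$, then*

$$\frac1n\log\mathrm E\mathcal M^q\longrightarrow\Psi((2q-1)c)>0,$$

*where $\Psi(\infty)=\infty$.*

The proof is in Appendix B. By (a), a typical design shows no change at the threshold. The change is caused by rare designs.

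The expected error has the threshold $c_*$. The standard deviation of $\mathcal M$ has the threshold $c_*/3$, since $\Psi(3c)>2\Psi(c)$ for $c>c_*/3$.

The next theorem gives one formula that is valid below, at and above $c_*$. Here $\gamma$ is Euler's constant.

**Theorem 2.** *Fix $C_0\ge1$ and put $r=f_{\min}/C_0$. If $\kappa\to\infty$ and $\kappa\le C_0n$, then*

$$\mathrm E\mathcal M=\{1+o(1)\}(\mathrm{AMISE}+T_n),$$

*where*

$$T_n=\frac{\sqrt2\,\pi e^{-\gamma/2}\,n^2}{\kappa^{1/2}}\int_{-\pi}^{\pi}v(\theta)f(\theta)^3\int_r^\pi e^{\kappa\sin^2(L/2)}G_\theta(L)^{n-2}\,dL\,d\theta.\tag{10}$$

The proof is in Appendix C.

For the uniform design, $G_\theta(L)=1-L/\pi$. The minimizer $L_*$ in (9) then solves $\tan(L/2)=(\pi-L)\log\{\pi/(\pi-L)\}$, and

$$L_*\approx1.683,\qquad c_*\approx1.380,\qquad \ell_*:=\sin^2(L_*/2)\approx0.556.$$

No design has a larger threshold. Indeed, for every $f$ the average of $G_\theta(L_*)$ over $\theta$ is $1-L_*/\pi$, so some $\theta$ has at least this value.

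**Corollary 1.** *Let the design be uniform and let $\kappa\to\infty$.*

*(a) $\mathrm E\mathcal M/\mathrm{AMISE}\to1$ if and only if $\ell_*(\kappa-c_*n)+\tfrac32\log n\to-\infty$.*

*(b) If $\ell_*(\kappa-c_*n)+\log n\to x\in\mathbb R$, then*

$$\mathrm E\mathcal M\longrightarrow A\,e^{x}\,\frac1{2\pi}\int v,\qquad A=\frac{\pi^{3/2}e^{-\gamma/2}}{2(\pi-L_*)^2(c_*\omega)^{1/2}}\approx1.128,$$

*where $\omega=(\pi-L_*)^{-2}-\tfrac12c_*\cos L_*$.*

Thus the expected error passes from nearly zero to arbitrarily large values within a window of width $O(1)$ in $\kappa$.

At a fixed noise level, the minimizer of (3) has order $n^{2/5}$ and is eventually below the threshold. At a low noise level it is not.

**Corollary 2.** *Let $B>0$ and $v=\sigma_n^2v_0$, where $v_0$ is fixed and $n^{-C}\le\sigma_n^2=o(n^{-3/2})$. At the minimizer of (3), $\mathrm{AMISE}=o(n^{-2})$ but $\mathrm E\mathcal M\to\infty$. Moreover, every sequence $\kappa\to\infty$ satisfies*

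$$\liminf_{n\to\infty} n^2\,\mathrm E\mathcal M\ge\frac{B}{4c_*^2},$$

*and some sequence attains this bound as a limit.*

The same method applies in the setting of [4] and [5].

**Theorem 3.** *Let the predictor $X$ have a positive continuous density on $[0,1]$. Let $m\in C^2[0,1]$, and let $v$ be positive and continuous. Consider ordinary local linear regression with weights $\exp\{-\kappa(X_i-x)^2/2\}$, and take the integrals in (2) and (3) over $[0,1]$. Then Theorem 1 holds, with $G_x(L)=\mathrm P(|X-x|>L)$ for $0\le L\le1$, and with $L^2/4$ in place of $\sin^2(L/2)$. For the uniform design,*

$$c_*=\min_{0<L<1}\frac{-4\log(1-L)}{L^2}\approx9.82,$$

*so the critical bandwidth $\kappa^{-1/2}$ for the expected error is about $0.319\,n^{-1/2}$.*

The corollaries and Theorem 3 are proved in Appendix D.

## 4 Theoretical properties for the wrapped Cauchy kernel

The WC kernel with concentration $\rho\in(0,1)$ is proportional to

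$$K(t)=\frac{h^2}{h^2+4\sin^2(t/2)},\qquad h=\frac{1-\rho}{\sqrt\rho}.$$

As $\rho\to1$, this $h$ is asymptotic to half of the parameter $1-\rho^2$ used in [6]. The weight of a distant observation is now only polynomially small in $h$, and the phenomenon of section 3 disappears.

**Theorem 4.** *For every $q\ge1$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\rho\in(0,1)$,*

$$\mathrm E\mathcal M^q\le C\min\Big\{1,\ h^2+\frac1{nh}\Big\}^q.$$

The proof is in Appendix E. Taking $h\asymp n^{-1/3}$ shows that the rate $n^{-2/3}$ of [6] holds as an upper bound in every moment.

## 5 Numerical comparison

The experiment of [6] uses the uniform design, $m(\theta)=2+3\cos\theta+2\sin3\theta$, and a constant noise variance $\sigma^2$. The concentration is the minimizer of (3), namely $\tilde\kappa=\{333n/(2\pi^{1/2}\sigma^2)\}^{2/5}$. It exceeds $c_*n$ when $n$ is below about $12.1\,\sigma^{-4/3}$.

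Table 1: The ratios $\tilde\kappa/n$. The VM averages reported in Table 1 of [6] are in parentheses. Bold marks an average that exceeds the one at the next higher noise level.

| | $n=10$ | $n=20$ | $n=30$ | $n=50$ | $n=100$ |
|---|---|---|---|---|---|
| $\sigma=0.5$ | **2.69 (200.667)** | **1.78 (3.938)** | 1.39 (0.363) | 1.02 (0.132) | 0.68 (0.057) |
| $\sigma=1.0$ | **1.55 (11.314)** | 1.02 (1.441) | 0.80 (0.678) | 0.59 (0.315) | 0.39 (0.158) |
| $\sigma=1.5$ | 1.12 (7.575) | 0.74 (2.008) | 0.58 (0.987) | 0.43 (0.566) | 0.28 (0.291) |
| $\sigma=2.0$ | 0.89 (12.122) | 0.59 (2.805) | 0.46 (1.470) | 0.34 (0.840) | 0.22 (0.447) |

In three settings of that experiment, reducing the noise increased the error. They are exactly the three in which $\tilde\kappa/n$ is clearly above $1.380$. One further setting lies almost on the threshold.

This agreement is qualitative and is not a test of Theorem 2. The samples are small, and the designs that dominate (10) are too rare to be represented in the 100 designs drawn in [6].

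## 6 Conclusion

Under the assumptions of section 1, the expected MISE of S-LLR with the VM kernel follows the conditional formula below $\kappa\approx c_*n$ and grows exponentially above it. For $\kappa=O(n)$, the missing term is (10). It comes from two nearly coincident observations inside an otherwise empty arc. The WC kernel has no such threshold. We have resolved the critical case only for the first moment on the circle, and we have not treated fits of higher degree.

## Appendix A

*Proof of Lemma 1.* By (4), $\sum_{j\ge2}b_j^2\le K_2/D$. Since $b_1=-\sum_{j\ge2}b_j$, it follows that $\sum_ib_i^2\le nK_2/D$. For each $j\ge2$,

$$D\ge K_j\{(s_1-\bar s)^2+(s_j-\bar s)^2\}\ge K_j(s_j-s_1)^2/2,$$

so $D\ge K_2Z/2$. As $|\bar s|\le1$ and $Z\le4$, we obtain $\sum w_i^2\le Cn/Z$. The conditional variance is at most $C\sum w_i^2$, and the squared bias is at most $Cn\sum w_i^2$. This proves the first assertion.

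For independent copies $t,t'$, we have

$$\sup_\xi\mathrm P(|\sin t-\xi|<\eta)\le C\eta^{1/2},\qquad \mathrm P(|\sin t-\sin t'|<e^{-z/2})\le C(1+z)e^{-z/2}.\tag{11}$$

Since $f$ is bounded, it suffices to check these bounds for uniform variables. The first is elementary. For the second, write $(t,t')=(x+y,x-y)$ modulo $2\pi$, with $x,y$ independent and uniform, and use $\sin t-\sin t'=2\cos x\sin y$.

There are at most $n^2$ choices for the two nearest points. If $Z<e^{-z}$, these points satisfy $|s_2-s_1|<e^{-z/2}$, and every other point satisfies

$$K_j(s_j-s_1)^2<e^{-z}K_2.$$

Condition on the chosen pair, and use independence, (11), $K_2\le1$ and $\beta\le1$. This gives (5). If $|t_2|>\varepsilon$, then $K_2\le K(\varepsilon)$, which gives (6). If $|t_3|\le r$, then one of the other points satisfies $(s_j-s_1)^2<e^{-z}/K(r)$. Choosing this point and applying (11) to it gives (7). ∎

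*Proof of Lemma 2.* Put $\tau=F/H$ and $V=\sum_{j\ge3}K_j(s_j-s_1)$, so that $V^2\le FW$. We have

$$D=K_2\delta^2+W-\frac{(K_2\delta+V)^2}{S_0},\qquad \frac{K_2(K_1+F)}{S_0}=H\{1+O(\tau)\}.$$

Also $2|\delta V|\le\tau^{1/2}D_0$ and $V^2/S_0\le\tau W$. Hence $D=D_0\{1+O(\tau^{1/2})\}$.

Next, $Db_2=K_2\{(K_1+F)\delta-V\}/S_0$. Since $\tau^{1/2}H|\delta|\le(FD_0)^{1/2}$ and $|V|\le(FD_0)^{1/2}$,

$$b_2=H\delta/D_0+O\{(F/D_0)^{1/2}\}.$$

The Cauchy–Schwarz inequality gives $\sum_{j\ge3}|b_j|\le(F/D)^{1/2}$. Therefore $b_1=-H\delta/D_0+O\{(F/D_0)^{1/2}\}$.

Finally, $|\bar s-s_1|\le|\delta|+2\tau$, and so

$$|\bar s-s_1|\,H|\delta|/D_0\le1+2(F/D_0)^{1/2}.$$

Substitution in (4) proves (8). ∎

## Appendix B

*Proof of Theorem 1.* In Steps 1 and 2, let $c<\infty$ and $\kappa\le C_0n$, with $C_0\ge1$.

**Step 1: typical designs.** Put $h=\kappa^{-1/2}$, and cut the circle into $\lceil2\pi n^{1/8}/h\rceil$ equal arcs. Let $\mathcal G$ be the event that the count in every arc is within a factor $1\pm n^{-1/8}$ of its expectation. There are $O(n)$ arcs, each with expected count at least $\alpha n^{3/8}$. Chernoff's inequality gives

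$$\mathrm P(\mathcal G^c)\le Ce^{-\alpha n^{1/8}}.$$

Put $g(t)=m(\theta+t)-m(\theta)-m'(\theta)\sin t$. Then $|g(t)|\le Ct^2$, and $g(t)=m''(\theta)t^2/2+o(t^2)$ uniformly in $\theta$. Moreover $K(hu)\to e^{-u^2/2}$ locally uniformly, and $K(hu)\le e^{-2u^2/\pi^2}$ for $|hu|\le\pi$.

On $\mathcal G$, the kernel-weighted sums are therefore Riemann sums in $u=t/h$ with Gaussian domination. Uniformly in $\theta$,

$$S_0\sim nh\sqrt{2\pi}f(\theta),\qquad S_1=o(nh^2),\qquad S_2\sim nh^3\sqrt{2\pi}f(\theta).$$

Thus $w_i=(K_i/S_0)\{1+o(1)(1+|s_i|/h)\}$. The same Riemann sum argument gives

$$\sum_iw_ig(t_i)=h^2\{m''(\theta)/2+o(1)\},\qquad \sum_iw_i^2v(\Theta_i)\sim\frac{v(\theta)}{2\pi^{1/2}nhf(\theta)}.$$

These two sums are the conditional bias and variance. If $B=0$, then $m$ is constant and the bias vanishes. Hence on $\mathcal G$ the integrated squared bias and the integrated variance are $1+o(1)$ times the respective terms of (3), with deterministic error bounds. This proves (a).

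**Step 2: upper bound.** Put $r=f_{\min}/(qC_0)$ and

$$U(z)=n^{2q+3}(1+z)e^{(q-1/2)z}\beta(z)^{n-3}.$$

By Lemma 1,

$$\mathrm E[M(\theta)^q;\ e^{-z-1}\le Z<e^{-z}]\le CU(z).\tag{12}$$

Let $z\ge9\log n$ and $z'=z-8\log n$. If $z'\le2\kappa$, define $L\in(0,\pi]$ by $\kappa\varphi(L)=z'$. The inequality $K(t)(\sin t-\xi)^2<e^{-z}$ implies either $|\sin t-\xi|<n^{-4}$ or $|t|>L$. So (11) gives

$$\beta(z)\le G_\theta(L)+Cn^{-2}.$$

We consider three ranges.

*(i) $z'\le2\kappa$ and $L\le r$.* Here $G_\theta(L)\le1-2f_{\min}L$, while

$$(q-\tfrac12)z'\le qC_0nL^2/2\le f_{\min}nL/2.$$

Also $L^2\ge2z'/\kappa\ge2/(C_0n)$. For large $n$, it follows that $U(z)\le n^Ce^{-f_{\min}nL}\le e^{-\alpha\sqrt n}$.

*(ii) $z'\le2\kappa$ and $L\ge r$.* Since $(q-\tfrac12)z'=(2q-1)\kappa\sin^2(L/2)$, we have uniformly

$$U(z)\le\{e^{\psi_{(2q-1)c}(\theta,L)}+o(1)\}^n.$$

*(iii) $z'>2\kappa$.* Since $K\ge e^{-2\kappa}$, (11) gives $\beta(z)\le Cn^{-2}e^{-(z'-2\kappa)/4}$. The sum of $U$ over any grid of unit spacing in this range is at most $e^{O(n)}n^{-2(n-3)}$.

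The first two ranges have total length $O(n)$. Thus, uniformly in $\theta$ and in $z_1\ge9\log n$,

$$\sum_{j\ge0}U(z_1+j)\le e^{-\alpha\sqrt n}+\Big\{\max_{\theta,\ r\le L\le\pi}e^{\psi_{(2q-1)c}(\theta,L)}+o(1)\Big\}^n.\tag{13}$$

For the remaining values of $Z$, Lemma 1 gives

$$\mathrm E[M(\theta)^q;\ \mathcal G^c,\ Z\ge n^{-9}]\le Cn^{11q}\,\mathrm P(\mathcal G^c).\tag{14}$$

By Jensen's inequality, $\mathcal M^q\le\int M(\theta)^qf(\theta)d\theta$. Hence (12)–(14) bound $\mathrm E[\mathcal M^q;\mathcal G^c]$.

If $(2q-1)c<c_*$, the maximum in (13) is less than one, so $\mathrm E[\mathcal M^q;\mathcal G^c]\le Ce^{-\alpha n^{1/8}}$. Since $\mathrm{AMISE}\ge\alpha/n$, this proves (b). The same bounds give the upper bound in (c).

**Step 3: lower bound.** Let $0<c\le\infty$, and fix $\theta_0$ and $L\in(0,\pi)$. Put $\Delta=nK(L)^{1/2}$, which is exponentially small in $\kappa$. Consider the event

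$$\Theta_1-\theta_0\in[0,1/\kappa],\qquad \Theta_2-\Theta_1\in[\Delta,2\Delta],\qquad |\Theta_j-\theta_0|>L\quad(j\ge3),$$

with distances measured on the circle. Its probability is at least $\alpha\kappa^{-1}\Delta\,G_{\theta_0}(L)^{n-2}$.

On this event, take any $\theta$ with $\theta_0-\theta\in[1/\kappa,2/\kappa]$. In the notation of Lemma 2,

$$H\to\tfrac12,\qquad s_1\ge\alpha/\kappa,\qquad \delta\asymp\Delta,\qquad F+W\le CnK(L)=o(\Delta^2).$$

Hence $a\ge\alpha/(\kappa\Delta)\to\infty$, while the right side of (8) is bounded. The conditional variance at $\theta$ is therefore at least $\alpha v_{\min}(\kappa\Delta)^{-2}$. Integrating over these $\theta$ gives $\mathcal M\ge\alpha v_{\min}\kappa^{-3}\Delta^{-2}$. Consequently,

$$\mathrm E\mathcal M^q\ge v_{\min}^q\,\kappa^{-C}\,e^{(2q-1)\kappa\sin^2(L/2)}\,G_{\theta_0}(L)^n\tag{15}$$

for large $n$. Optimizing over $(\theta_0,L)$ completes (c). ∎

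## Appendix C

*Proof of Theorem 2.* By passing to subsequences, we may assume $\kappa/n\to c\le C_0$. If $c<c_*$, then $T_n$ is exponentially small and Theorem 1(b) applies. Suppose therefore that $c\ge c_*$, and write $\Psi=\Psi(c)\ge0$.

For $0<L<8r$ we have

$$\psi_c(\theta,L)\le C_0L^2/4-2f_{\min}L<0.$$

Fix $r_1<r$ so small that $2f_{\max}r_1e^{2C_0}<1/2$, and put $J=[2r,\pi-r_1]$ and $\varepsilon=r_1/2$. The set

$$\mathcal S=\{(\theta,L):L\ge r,\ \psi_c(\theta,L)=\Psi\}$$

is nonempty and compact. For $L\in[r,\pi]\setminus J$ we have $\psi_c\le-\alpha$. In particular $T_n=e^{n\Psi+o(n)}$.

Call a term *negligible* if it is $O(e^{-\alpha n^{1/8}}+e^{n(\Psi-\alpha)})$ uniformly in $\theta$. Such a term is $o(\mathrm{AMISE}+T_n)$.

**Step 1: reduction to an isolated pair.** Let $\mathcal A_\theta$ be the event that two points have $|t_i|\le\varepsilon$ and all others have $|t_j|>r$. Then $\mathrm P(\mathcal A_\theta)\le e^{-\alpha n}$, and $\mathcal A_\theta\subset\mathcal G^c$ for large $n$. We claim that

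$$\mathrm E[M(\theta);\ \mathcal G^c\setminus\mathcal A_\theta]\quad\text{is negligible.}$$

Use Appendix B with $q=1$. By (14), we need only consider $Z<n^{-9}$. In the labelling of Lemma 1, the complement of $\mathcal A_\theta$ is $\{|t_2|>\varepsilon\}\cup\{|t_3|\le r\}$.

On the first event, (6) replaces the right side of (12) by

$$Ce^{-\kappa\varphi(\varepsilon)/2}\,U(z+\kappa\varphi(\varepsilon)).$$

The sum of these terms is negligible by (13).

On the second event, the terms with $z'\le\kappa\varphi(2r)$ are negligible by ranges (i) and (ii). For all other terms, (7) supplies the extra factor $e^{-\kappa\{\varphi(2r)-\varphi(r)\}/4}$, so their sum is also negligible. This proves the claim.

The event $\mathcal G$ contributes $\{1+o(1)\}\mathrm{AMISE}$. It remains to show that

$$\int f(\theta)\,\mathrm E[M(\theta);\mathcal A_\theta]\,d\theta\sim T_n,$$

up to negligible terms.

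**Step 2: the distant points.** Return to independent, unordered labels. For $|\xi|\le\sin\varepsilon$, put

$$I(\theta,\xi)=\mathrm E\Big[\Big\{\sum_{j\ge3}K_j(s_j-\xi)^2\Big\}^{-1/2};\ |t_j|>r\text{ for all }j\ge3\Big].$$

Since $x^{-1/2}=\pi^{-1/2}\int_0^\infty u^{-1/2}e^{-ux}du$,

$$I(\theta,\xi)=\frac1{\sqrt\pi}\int_0^\infty\frac{\Phi(u)^{n-2}}{\sqrt u}\,du,\qquad \Phi(u)=\int_{|t|>r}e^{-uK(t)(\sin t-\xi)^2}f(\theta+t)\,dt.$$

Take $u=e^{\kappa\varphi(L)}$ with $L\in J$, and put $y=\kappa\{\varphi(t)-\varphi(L)\}$. Then

$$\Phi(u)-G_\theta(L)=\int_{|t|>r}\big[\exp\{-e^{-y}(\sin t-\xi)^2\}-\mathbf 1_{\{y>0\}}\big]f(\theta+t)\,dt.$$

For $y>0$, the bracket is at most $4e^{-y}$ in absolute value. For $y<0$, we have $r<|t|<\pi-r_1$, so $|\sin t-\xi|\ge\alpha$ and the bracket is at most $\exp(-\alpha e^{-y})$. Also $|y|\ge\alpha\kappa\big||t|-L\big|$. We may therefore rescale by $\kappa$ around $t=\pm L$ and apply dominated convergence.

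We use the standard formula for the mean of a Gumbel distribution,

$$\int_{-\infty}^\infty\big[\exp(-xe^{-y})-\mathbf 1_{\{y>0\}}\big]dy=-\gamma-\log x\qquad(x>0).$$

It gives, uniformly in $\theta$, $\xi$ and $L\in J$,

$$\Phi(e^{\kappa\varphi(L)})=G_\theta(L)-\frac{\Lambda+o(1)}{\kappa},\qquad \Lambda=\frac1{\sin L}\sum_\pm f(\theta\pm L)\{\gamma+\log(\sin L\mp\xi)^2\}.\tag{16}$$

The other values of $u$ contribute $O(e^{-\alpha n})$ to $I$, as follows.

- For $u\le e^{\kappa\varphi(2r)}$, use $\Phi\le1-2f_{\min}r$. The contribution is at most $2e^{\kappa r^2}(1-2f_{\min}r)^{n-2}$, and $\kappa r^2\le f_{\min}rn$.
- For $e^{\kappa\varphi(\pi-r_1)}\le u\le e^{3\kappa}$, monotonicity and (16) give $\Phi\le2f_{\max}r_1+o(1)$. The contribution is at most $2e^{3\kappa/2}\{2f_{\max}r_1+o(1)\}^{n-2}$, which is exponentially small by the choice of $r_1$.
- For $u\ge e^{3\kappa}$, (11) gives $\Phi(u)\le C(ue^{-2\kappa})^{-1/4}\le Cu^{-1/12}$. The contribution is $O(e^{-\alpha n^2})$.

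Changing variables from $u$ to $L$, we conclude that

$$I(\theta,\xi)=\frac{\kappa}{\sqrt\pi}\int_J\{\chi(\theta,L,\xi)+o(1)\}\,e^{\kappa\sin^2(L/2)}G_\theta(L)^{n-2}\,dL+O(e^{-\alpha n}),\tag{17}$$

where

$$\chi=\sin L\,\exp\Big\{-\frac{\Lambda}{c\,G_\theta(L)}\Big\}$$

is continuous, positive and bounded. In particular $I\le e^{n\Psi+o(n)}$.

On $\mathcal S$, the equation $\partial_L\psi_c=0$ reads

$$\frac{f(\theta+L)+f(\theta-L)}{c\,G_\theta(L)\sin L}=\frac12.$$

Hence

$$\chi(\theta,L,0)=e^{-\gamma/2}\qquad\text{for }(\theta,L)\in\mathcal S.\tag{18}$$

**Step 3: the pair.** The event $\mathcal A_\theta$ is a disjoint union over $\binom n2$ choices of the pair. Take the pair to be $\{1,2\}$. Then $H\ge K(\varepsilon)/2$ and $F\le nK(r)$, so $F/H$ is exponentially small and Lemma 2 applies.

Put $R=1+F/D_0$. Since $|m(\Theta_1)-m(\Theta_2)|\le C|\delta|$ and $|a\delta|\le1$, (8) shows that the squared bias is $O(R)$. It also gives the variance, and thus

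$$M(\theta)=a^2\{v(\Theta_1)+v(\Theta_2)\}+O(|a|R^{1/2}+R).\tag{19}$$

The quantity $W$ does not depend on $t_2$. Integrating first over $t_2$ gives

$$\mathrm E[F/D_0;\mathcal A_\theta]\le Cn^3K(r)K(\varepsilon)^{-1/2}\sup_\xi I(\theta,\xi).$$

Therefore $\mathrm E[R;\mathcal A_\theta]=O(e^{n(\Psi-\alpha)})$.

Consider now the first term of (19). On $|\delta|>n^{-2}$ we have $a^2\le n^4$, and the contribution is negligible because $\mathrm P(\mathcal A_\theta)\le e^{-\alpha n}$.

On $|\delta|\le n^{-2}$, we have uniformly $H\sim K_1/2$ and $dt_2\sim d\delta/\cos t_1$. The values of $f$ and $v$ at $\Theta_2$ are asymptotic to their values at $\Theta_1$. Since $W/K_1$ is exponentially small,

$$\int_{|\delta|\le n^{-2}}\frac{H^2\delta^2}{(H\delta^2+W)^2}\,d\delta\sim\Big(\frac{K_1}{2W}\Big)^{1/2}\int_{-\infty}^\infty\frac{x^2\,dx}{(1+x^2)^2}=\frac\pi2\Big(\frac{K_1}{2W}\Big)^{1/2}.$$

The restriction $|t_2|\le\varepsilon$ shortens the range of $\delta$ only when $|t_1|>\varepsilon/2$. Those values are negligible by (17) and the factor $K_1^{1/2}$. Up to negligible terms, the first term of (19) therefore contributes

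$$\{1+o(1)\}\binom n2\frac{\pi}{\sqrt2}\int_{-\varepsilon}^{\varepsilon}(vf^2)(\theta+t)\,\frac{\sin^2t}{\cos t}\,K(t)^{1/2}\,I(\theta,\sin t)\,dt\tag{20}$$

to $\mathrm E[M(\theta);\mathcal A_\theta]$. This is at most $e^{n\Psi+o(n)}$. The Cauchy–Schwarz inequality then shows that the remainder in (19) is negligible too.

Finally, insert (17) in (20), multiply by $f(\theta)$, and integrate over $\theta$. The measure $(\sin^2t/\cos t)K(t)^{1/2}dt$ concentrates at $0$. Its mass is asymptotic to

$$\int_{-\infty}^\infty t^2e^{-\kappa t^2/4}dt=4\sqrt\pi\,\kappa^{-3/2}.$$

After normalization, the measure $e^{\kappa\sin^2(L/2)}G_\theta(L)^{n-2}dL\,d\theta$ concentrates on $\mathcal S$, because its $n$th root density converges uniformly to $e^{\psi_c}$. By (18), we may replace $\chi$ by $e^{-\gamma/2}$. We may also replace $J$ by $[r,\pi]$. The resulting coefficient is

$$\frac{n^2}2\cdot\frac\pi{\sqrt2}\cdot4\sqrt\pi\,\kappa^{-3/2}\cdot\frac{\kappa e^{-\gamma/2}}{\sqrt\pi}=\frac{\sqrt2\,\pi e^{-\gamma/2}n^2}{\kappa^{1/2}},$$

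which is the coefficient in (10). ∎

## Appendix D

*Proof of Corollary 1.* For the uniform design, $\partial_L\psi_c$ has the sign of $(\pi-L)\sin L-2/c$. The function $(\pi-L)\sin L$ is strictly log-concave and vanishes at $0$ and $\pi$. At $c=c_*$, the function $\psi_c$ starts from zero, decreases, and returns to zero. Hence $L_*$ is the larger of two simple roots of $\partial_L\psi_{c_*}$. It is the unique positive maximizer, and the second derivative there is $-\omega<0$.

Put $d_n=\kappa-c_*n$. If $d_n=o(n)$, Laplace's method applied to (10) gives

$$T_n\sim A\Big(\frac1{2\pi}\int v\Big)\,n\exp\{\ell_*d_n+O(d_n^2/n)\},$$

while $\mathrm{AMISE}\asymp n^{-1/2}$. Theorem 2 now gives (b), and gives (a) when $\kappa/n\to c_*$.

If $\kappa/n$ tends to a smaller limit, both conditions in (a) hold by Theorem 1(b). If it tends to a larger limit, possibly infinite, both fail by (15). A subsequence argument completes the proof. ∎

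*Proof of Corollary 2.* The minimizer of (3) has order $(n/\sigma_n^2)^{2/5}$, which is of larger order than $n$. The minimum has order $(\sigma_n^2/n)^{4/5}=o(n^{-2})$.

Consider any subsequence along which $\kappa/n\to c$. If $c>c_*$, then (15) gives $\mathrm E\mathcal M\ge\alpha\sigma_n^2e^{\alpha\kappa}\to\infty$. If $c\le c_*$, the bias on $\mathcal G$ gives $\mathrm E\mathcal M\ge\{1+o(1)\}B/(4\kappa^2)$. These two bounds prove the first assertion and the lower bound.

The bounds on $\mathcal G^c$ in Appendix B hold uniformly for $\sigma_n\le1$. Hence $\kappa=cn$ with $0<c<c_*$ gives $n^2\mathrm E\mathcal M\to B/(4c^2)$. Letting $c$ increase to $c_*$ slowly enough attains the lower bound. ∎

*Proof of Theorem 3.* Put $s_i=t_i=X_i-x$ and $\varphi(L)=L^2/2$. Then $|s_i|\le1$ and (11) holds, so Lemmas 1 and 2 hold with the same proofs. Appendix B needs only the following changes.

In Step 1, take $g(t)=m(x+t)-m(x)-m'(x)t$. The Riemann sums now run over $u\in[-x/h,(1-x)/h]$. For $h\le1/2$ this interval contains $[0,1]$ or $[-1,0]$, so the Gaussian moment matrices are uniformly nonsingular. On $\mathcal G$, the bias is thus $O(h^2)$ and the variance is $O(1/(nh))$ for all $x$. The stated expansions hold when $\min(x,1-x)/h\to\infty$, so the integrated expansions are unchanged. If $B=0$, then $m$ is linear and the bias vanishes.

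In Step 2, we have $G_x(L)\le1-f_{\min}L$ and $K\ge e^{-\kappa/2}$. Replace $f_{\min}$ by $f_{\min}/2$, the endpoint $\pi$ by $1$, and the cutoff $2\kappa$ by $\kappa/2$.

In Step 3, take $x_0\in(0,1)$ with $G_{x_0}(L)>0$. By continuity, this restriction does not change the supremum of $\psi_c$.

For the uniform design, $G_x(L)\le1-L$, with equality at $x=0$. This gives the stated value of $c_*$. ∎

## Appendix E

*Proof of Theorem 4.* Put $k=S_1/S_2$ and $Q=\sum_iK_i(1-ks_i)^2$. Then

$$w_i=K_i(1-ks_i)/Q,\qquad \sum_iw_i^2/K_i=1/Q.$$

Let $\lambda\le1$ be the smallest eigenvalue of $n^{-1}\sum_i(1,s_i)^T(1,s_i)$. We first show that

$$S_0\le24\,Q/\lambda.\tag{21}$$

If $h>1$, then $1/5\le K_i\le1$, so $Q\ge n\lambda/5\ge S_0\lambda/5$.

If $h\le1$, then $K_i\ge h^2/5$, so $Q\ge nh^2\lambda k^2/5$. The points with $|ks_i|\le1/2$ contribute at most $4Q$ to $S_0$. Each other point has $K_i\le h^2/s_i^2\le4h^2k^2$, so these points contribute at most $20Q/\lambda$ in total. This proves (21).

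It follows that $(\sum|w_i|)^2\le S_0/Q\le24/\lambda$. Thus $M(\theta)\le C/\lambda$ for every $\rho$.

Each moment of $1/\lambda$ is bounded for large $n$, uniformly in $\theta$. Indeed, bounding $\lambda$ below by the determinant divided by the trace gives

$$\lambda\ge\frac1{12N}\sum_{j=1}^N(s_{2j}-s_{2j-1})^2,\qquad N=\lfloor n/2\rfloor.$$

By (11), each summand is below $x$ with probability at most $Cx^{1/4}$. So the negative $p$th moment of their average is finite when $N>4p$. By Jensen's inequality, it is nonincreasing in $N$. This proves the theorem when $h>1$ or $nh<1$.

Now let $1/n\le h\le1$. Since $K(t)\sin t$ is odd, $f$ is Lipschitz and $K(t)t^2\le Ch^2$, we have $|\mathrm ES_1|\le Cnh^2$. The summands of $S_1$ are bounded by $h$ and have variance at most $Ch^3$. By Bernstein's inequality, each $L^p$ norm of $S_1$ is at most $C_pnh^2$. As $S_2\ge nh^2\lambda/5$, each moment of $k$ is bounded for large $n$.

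Points with $|t_i|\le h$ have $K_i\ge1/2$. Hence $S_0\ge\alpha nh$ outside an event of probability at most $e^{-\alpha nh}$. When $S_0\ge\alpha nh$, (21) and the function $g$ of Appendix B give

$$\sum_iw_i^2\le\frac1Q\le\frac{C}{\lambda nh},\qquad \Big|\sum_iw_ig(t_i)\Big|\le\frac{Cnh^2(1+|k|)}{Q}\le\frac{Ch(1+|k|)}{\lambda}.$$

On the exceptional event, use $M(\theta)\le C/\lambda$. Hölder's inequality yields

$$\mathrm EM(\theta)^q\le C\{h^2+(nh)^{-1}\}^q+Ce^{-\alpha nh}\le C\{h^2+(nh)^{-1}\}^q.$$

Jensen's inequality in $\theta$ completes the proof. ∎
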